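# Bias correction of arbitrary order for regression quantiles, with minimax averaging and screening over many exposure levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantile varying coefficient model in which the exposure variable has $N$ levels, each level has $m$ independent observations, and the coefficients may change arbitrarily between levels. Each fit uses a fixed number of bounded, nondegenerate regressors. The conditional density of the response is bounded, and near the fitted quantile it is bounded below and Hölder of order $\gamma\ge0$. From an exact identity for elemental fits we construct a regression quantile estimator whose bias has the smallest possible order, for every $\gamma$. For $m$ above a constant and every $N$, we prove that the minimax rate for the average coefficient, or for the common slope of a fixed effects model, is
$$(Nm)^{-1/2}+\{m\min(m,\log eN)\}^{-(1+\gamma)/2}.$$
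Thus for $\gamma>0$ the parametric rate is attainable if and only if $N=O(m^\gamma(\log m)^{1+\gamma})$. We also determine the smallest marginal signal that permits exact selection among $p$ covariates when $\log p\le\sqrt N$.

**Keywords:** quantile regression; varying coefficient model; elemental fit; incidental parameters; variable screening; minimax rate

*AMS Subject Classifications:* Primary: 62G05; Secondary: 62C20, 62G20

## 1. Introduction

Varying coefficient models describe how the effect of a covariate depends on an exposure variable. Fan et al. [8] developed marginal screening for these models in ultra-high dimension, and He et al. [12] introduced quantile-adaptive screening for heterogeneous data. Zhang et al. [20] combined the two ideas. They fit a marginal quantile regression that varies with the exposure, and rank each covariate by its average squared effect.

Exposure variables such as subjects, firms or batches have many levels, and there is no smoothness to exploit between levels. One must then combine $N$ regression quantiles, each computed from $m$ observations. Averaging reduces their variance but leaves their bias. The basic question is how large $N$ may be relative to $m$.

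This question has been studied most closely for panels with fixed effects. Kato et al. [14] obtained a centered normal limit when $N^2(\log N)^3/m\to0$. Galvao et al. [10] improved the condition to $N(\log m)^2/m\to0$. Galvao and Kato [11] corrected a smoothed estimator for $N$ proportional to $m$. Recently, Chiang and Wu [5] and Arellano et al. [1] derived the leading bias, of order $1/m$, and corrections for it. Franguridi et al. [9] did so for a single sample. Volgushev et al. [19] showed that plain averaging of distributed regression quantiles is limited to $N$ of about the order of $m$. Higher-order corrections exist for smooth likelihood models [3,7]. We know of no earlier correction of arbitrary order for regression quantiles with general regressors, and no matching lower bound over all estimators.

Our starting point is a formula used in [20]. It writes the sample regression quantile as an *elemental fit*, that is, the exact fit through as many observations as there are parameters. The population version is obtained there by replacing the factors of this formula with expectations, which does not give the population regression quantile in general. We show that elemental fits do satisfy an exact expectation formula. After weighting by a determinant, their images under the population score map are uniformly spread near zero. Bias correction then reduces to the choice of a kernel.

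Under the conditions of Section 3 this gives three results. Theorem 1 provides an estimator with bias $O((m\ell)^{-(1+\gamma)/2})$, where $\ell$ is a tuning parameter. It does not require the conditional quantile to be linear. Theorem 2 gives the minimax rate for averaging over levels, including its logarithmic factor. Theorem 3 gives the minimax signal for marginal selection when $\log p\le\sqrt N$. The observations are independent throughout, so serially dependent panels are not covered.

Several ingredients are known. The change of variables for an elemental fit underlies the finite-sample density of Koenker and Bassett [15], and determinant weights are known to remove the bias of least squares [6]. We use flat-top kernels [17], the Poisson estimator of an exponential [2] and cross-fitting [4]. The lower bounds use moment matching [16] and random signs [13]. The rates $(m\log N)^{-1/2}$ and $1/m$, which we obtain for $\gamma=0$, also arise in estimating a population of binomial parameters [18].

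Section 2 defines the model and the estimator. Section 3 states the theoretical properties, and Section 4 describes the screening algorithm. The proofs are in Section 5.

## 2. Quantile regression over many exposure levels

### 2.1 The model and the marginal utility

Fix $\tau\in(0,1)$ and let $\rho_\tau(y)=y(\tau-I(y<0))$. For a response $Y$ and regressors $Z\in\mathbb R^q$, put
$$W(\theta)=Z\{I(Y\le Z^T\theta)-\tau\},\qquad S(\theta)=EW(\theta).$$
The score $S$ is the gradient of the convex function $E\{\rho_\tau(Y-Z^T\theta)-\rho_\tau(Y)\}$. The population regression quantile $\theta^*$ solves $S(\theta^*)=0$.

The exposure $U$ takes the values $1,\dots,N$. At level $k$ we observe $m$ i.i.d. copies of $(Z,Y)$, whose law has regression quantile $\theta_k^*$. The samples at different levels are independent, and their laws need not be related. The average coefficient is
$$\bar\theta=N^{-1}\sum_{k=1}^N\theta_k^*.$$
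A special case, with $Z=(1,X^T)^T$, is the fixed effects model
$$Q_\tau(Y\mid X,U=k)=\alpha_k+\beta^TX. \tag{1}$$
In this model $\beta$ is a subvector of $\bar\theta$.

For screening we observe covariates $X_1,\dots,X_p$ and take $Z=(1,X_j)^T$ for each $j$ in turn. Let $b_{jk}$ be the slope of this marginal regression at level $k$. The marginal utility and the marginally active set are
$$D_j=N^{-1}\sum_{k=1}^Nb_{jk}^2,\qquad \mathcal M_*=\{j:D_j>0\}.$$
This is a discrete-exposure counterpart of the utility in [20].

### 2.2 Estimation with elemental fits

Consider one level. Split its sample into five folds $I_1,\dots,I_5$ of size $n=m/5$. A bounded number of observations may be discarded to make such divisions exact. Let $\hat S_a(\theta)$ be the mean of $W_i(\theta)$ over $I_a$. Below, $K$ is the constant in Conditions (i)–(iii) of Section 3.

*The Newton map.* Let $\theta_0$ minimize $\sum_{i\in I_1}\rho_\tau(Y_i-Z_i^T\theta)$ over $|\theta|\le K$. Let $\hat J$ be the matrix with columns
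$$\sqrt n\{\hat S_2(\theta_0+e_a/\sqrt n)-\hat S_2(\theta_0)\},\qquad a=1,\dots,q,$$
where $e_a$ is the $a$th unit vector. Put $H=\hat J^{-1}$ if this inverse exists and has operator norm at most $2K^2$, and put $H=0$ otherwise. Define
$$\hat G(\theta)=\theta-H\hat S_5(\theta).$$

*The kernel.* Fix an even $C^\infty$ function $\varphi$ on $\mathbb R^q$ that is supported in the unit ball and equals one near zero. For a tuning parameter $\ell\ge1$, let $T=\sqrt{m\ell}$ and
$$\Phi_T(v)=(2\pi)^{-q}\int\varphi(t/T)e^{\mathrm it^Tv}\,dt=T^q\Phi_1(Tv).$$
The Schwartz function $\Phi_T$ has integral one, and all its moments of positive order vanish. Draw an independent Poisson variable $M$ with mean $\lambda=n/2$. Number the observations of $I_4$ from $1$ to $n$, and put
$$\hat\Phi(\theta)=(2\pi)^{-q}\int\varphi(t/T)\prod_{i=1}^M\Big(1+\frac{\mathrm i\,t^TW_i(\theta)}{\lambda}\Big)dt \tag{2}$$
if $M\le n$, and $\hat\Phi(\theta)=0$ otherwise. This real number estimates $\Phi_T(S(\theta))$.

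*The correction.* For a subset $h\subset I_3$ of size $q$, let $Z(h)$ be its design matrix and $Y(h)$ its response vector. The elemental fit is $\theta_h=Z(h)^{-1}Y(h)$. Subsets with singular $Z(h)$ contribute zero to every formula. Define
$$w_h=\frac{|\det Z(h)|}{q!\binom nq}\,\hat\Phi(\theta_h)\,I\Big(|\theta_h-\theta_0|\le\frac2{3K^2}\Big),\qquad
\Delta=\sum_hw_h\{\hat G(\theta_h)-\hat G(\theta_0)\}. \tag{3}$$

Repeat the construction for the five cyclic shifts of the folds. Let $\hat\theta$ and $\bar\Delta$ be the resulting averages of $\hat G(\theta_0)$ and $\Delta$. The corrected estimator is
$$\tilde\theta=\hat\theta+\bar\Delta. \tag{4}$$

## 3. Theoretical properties

### 3.1 Bias of the corrected estimator

Fix $K\ge1$ and $\gamma\ge0$. We use the following conditions.

(i) $|Z|\le K$ almost surely, and the eigenvalues of $EZZ^T$ are at least $1/K$.

(ii) The response has a conditional density $f(y\mid Z)\le K$. The score has a root $\theta^*$ with $|\theta^*|\le K$, and $f(y\mid Z)\ge1/K$ whenever $|y-Z^T\theta^*|\le1/K$.

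(iii) If $\gamma>0$, then on this interval $f(\cdot\mid Z)$ has $\lceil\gamma\rceil-1$ derivatives bounded by $K$. Its derivative of order $\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $K$.

Condition (ii) corresponds to the density condition in [20]. Condition (iii) is void when $\gamma=0$, and it asks for a Lipschitz density when $\gamma=1$. We assume no moment of $Y$ and no regularity of $f$ as a function of $Z$.

Write
$$J(\theta)=E\{ZZ^Tf(Z^T\theta\mid Z)\},\qquad J_*=J(\theta^*),\qquad\kappa=\min(\gamma/2,1/4).$$
The symbol $\|\cdot\|_r$ denotes the $L^r$ norm. Constants depend only on $\tau,q,K,\gamma$ and $\varphi$, and on the moment order $r$ where one appears. We always assume $m\ge m_0$ for such a constant $m_0$.

**Proposition 1.** *Under Conditions (i) and (ii), every bounded Borel function $g$ with compact support satisfies*
$$E\{|\det Z(h)|\,g(\theta_h)\}=q!\int g(\theta)\det J(\theta)\,d\theta.$$

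The matrix $J$ is the Jacobian of $S$. Hence, near $\theta^*$, the measure on the right is a multiple of Lebesgue measure in the variable $v=S(\theta)$.

**Theorem 1.** *Assume Conditions (i)–(iii). There is $c_1\in(0,1]$ such that the following hold for $1\le\ell\le c_1m$.*

*(1) The bias satisfies*
$$|E\tilde\theta-\theta^*|\le C(m\ell)^{-(1+\gamma)/2}.$$

*(2) We have*
$$\tilde\theta=\theta^*-J_*^{-1}\frac1m\sum_{i=1}^mW_i(\theta^*)+R,$$
*where, for every $r\ge2$,*
$$\|R\|_r+\|\bar\Delta\|_r\le C_re^{C_r\ell}m^{-1/2-\kappa}.$$

**Remark 1.** The formula for $\tilde\theta$ does not involve $\gamma$. If $\gamma>0$ and $\ell$ is a small multiple of $\log m$, then $\tilde\theta$ has the same first-order expansion as the ordinary regression quantile. At the other extreme, $\ell=c_1m$ gives bias $O(m^{-(1+\gamma)})$. For $q\ge2$ and large $K$, no estimator has a worst-case bias of smaller order, whatever its variance. This is shown in Section 5.4.

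### 3.2 Averaging over the exposure

Put
$$\ell_N=\min(m,\log eN),\qquad b_N=(m\ell_N)^{-(1+\gamma)/2}.$$
From now on we take $\ell=\max(1,c_0\ell_N)$, where $c_0$ is a small constant chosen in Section 5.3. Let $\tilde\theta_k$ be the estimator (4) at level $k$, and let $\tilde\theta_{\rm av}=N^{-1}\sum_k\tilde\theta_k$.

**Theorem 2.** *Suppose that Conditions (i)–(iii) hold at each level. Let $N\ge1$ be arbitrary.*

*(1) The average satisfies*
$$\|\tilde\theta_{\rm av}-\bar\theta\|_2\le C\{(Nm)^{-1/2}+b_N\}.$$

*(2) Let $q\ge2$, and let $K$ exceed a constant depending on $\tau,q,\gamma$. Every estimator $\check\theta$ satisfies*
$$\sup\|\check\theta-\bar\theta\|_2\ge c\{(Nm)^{-1/2}+b_N\},$$
*where the supremum is over all admissible laws at the $N$ levels. The same lower bound holds for estimating $\beta$ within the fixed effects model (1).*

**Corollary 1.** *In the setting of Theorem 2(2), let $\gamma>0$ and $m\to\infty$. The rate $(Nm)^{-1/2}$ is attainable uniformly if and only if*
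$$N=O(m^\gamma(\log m)^{1+\gamma}).$$
*If this holds with $o$ in place of $O$, then*
$$\sqrt{Nm}\,\Omega^{-1/2}(\tilde\theta_{\rm av}-\bar\theta)\Rightarrow\mathcal N(0,I_q),$$
*where $\Omega$ is the average over levels of $J_*^{-1}E\{W(\theta^*)W(\theta^*)^T\}J_*^{-1}$.*

**Remark 2.** For Lipschitz densities the boundary is $N\asymp m(\log m)^2$. Any polynomial growth of $N$ is allowed if $\gamma$ is large enough. Once $\log N\ge m$, further levels no longer improve the rate $m^{-(1+\gamma)}$.

The lower bound uses error laws that differ between levels, as the models in [10,14] allow. If all levels have the same law, $\tilde\theta_{\rm av}$ is a one-shot distributed estimator. The upper bound and the normal limit still apply to it, but we do not claim optimality in that smaller model.

### 3.3 Sure screening and false selections

Let $\hat D_j$ be the statistic of Section 4, and put
$$\varrho=m^{-1/2}\Big(\frac{\log p}{N}\Big)^{1/4}+b_N.$$

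**Theorem 3.** *Suppose that $1\le\log p\le\sqrt N$, and that Conditions (i)–(iii) hold for $Z=(1,X_j)^T$ for every $j$ and every level.*

*(1) There is a constant $C_1$ such that, with probability at least $1-1/p$,*
$$|\hat D_j-D_j|\le D_j/2+C_1\varrho^2\quad\text{for all }j.$$
*On this event, $\hat{\mathcal M}=\{j:\hat D_j>C_1\varrho^2\}$ contains every $j$ with $D_j>4C_1\varrho^2$ and no $j$ with $D_j=0$.*

*(2) Let $K$ be sufficiently large. There is $c>0$ such that, for every selection rule $\check{\mathcal M}$, some admissible law has $D_j\ge c\varrho^2$ for all $j\in\mathcal M_*$ and $P(\check{\mathcal M}\ne\mathcal M_*)\ge1/4$.*

**Remark 3.** The dependence among the covariates is unrestricted. Theorem 3 concerns marginal activity. As with any marginal method, recovering the active set of a joint model requires that it agree with $\mathcal M_*$.

## 4. The screening method

The algorithm has four steps.

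1. Split the observations at each level into two halves.

2. For each $j$, each level and each half, compute $\hat\theta$ and $\bar\Delta$ as in Section 2.2, with $Z=(1,X_j)^T$ and $\ell=\max(1,c_0\ell_N)$.

3. Clip the slope coordinate of $\bar\Delta$ to $[-B,B]$, where
$$B=m^{-1/2}+N^{1/8}b_N. \tag{5}$$
Add the result to the slope coordinate of $\hat\theta$. Denote the estimates from the two halves by $b'_{jk}$ and $b''_{jk}$.

4. Compute $\hat D_j=N^{-1}\sum_kb'_{jk}b''_{jk}$, and retain the covariates with $\hat D_j>C_1\varrho^2$.

The cost is linear in $p$ and $N$, and each marginal fit uses $O(m^2)$ elemental subsets. The constants are chosen for the proofs. We have not tuned them or studied the method numerically.

## 5. Proofs

### 5.1 Proof of Proposition 1 and preliminary lemmas

*Proof of Proposition 1.* Given an invertible $Z(h)$, the fit $\theta_h$ has density
$$|\det Z(h)|\prod_{i\in h}f(Z_i^T\theta\mid Z_i).$$
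The left side of the identity therefore equals
$$\int g(\theta)\,E\det(V_1,\dots,V_q)^2\,d\theta,$$
where the vectors $V_i=Z_if(Z_i^T\theta\mid Z_i)^{1/2}$ are i.i.d. Expanding both determinants over permutations gives
$$E\det(V_1,\dots,V_q)^2=q!\det EV_1V_1^T=q!\det J(\theta).\qquad\square$$

Put $r_0=K^{-2}$, and write $\mathcal B(x,a)$ for the ball with center $x$ and radius $a$.

**Lemma 1.** *The following hold.*

*(a) For all $\theta$, we have $|S(\theta)|\ge c\min(|\theta-\theta^*|,1)$ and $|J(\theta)-J_*|\le C|\theta-\theta^*|^{2\kappa}$.*

*(b) The map $S$ is bi-Lipschitz on $\mathcal B(\theta^*,r_0)$, with Jacobian $J$ almost everywhere. The image of $\mathcal B(\theta^*,r_0/3)$ contains a ball $\mathcal B(0,c)$.*

*(c) On a ball $\mathcal B(0,c)$ we have $S^{-1}(v)=P(v)+O(|v|^{1+\gamma})$. Here $P$ is a polynomial of degree at most $\lceil\gamma\rceil$ with bounded coefficients, and $P(0)=\theta^*$.*

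*Proof.* By Fubini's theorem,
$$S(\theta+x)-S(\theta)=\int_0^1J(\theta+sx)x\,ds, \tag{6}$$
and $J$ is the weak derivative of $S$. We have $0\preceq J\preceq K^3I_q$ everywhere, and $J\succeq K^{-2}I_q$ on $\mathcal B(\theta^*,r_0)$. This gives the bi-Lipschitz property. Integration along rays from $\theta^*$ gives the first bound in (a). The second bound follows from Condition (iii) inside the ball and from boundedness outside it. When $\gamma=0$, boundedness suffices everywhere.

Let $|v|<K^{-2}r_0/3$. Then $(S(\theta)-v)^T(\theta-\theta^*)>0$ on the boundary of $\mathcal B(\theta^*,r_0/3)$. The convex function with gradient $S-v$ thus has a minimum in the interior of this ball. This proves (b).

For $\gamma=0$, part (c) follows from (b). For $\gamma>0$, Taylor expansion of the conditional distribution function gives
$$S(\theta^*+x)=P_0(x)+O(|x|^{1+\gamma}).$$
Here $P_0$ is a polynomial with bounded coefficients, $P_0(0)=0$, and its linear part is $J_*$. It has an analytic inverse near zero, with uniform bounds. If $v=S(\theta^*+x)$ is small, then $|x|\le C|v|$, and so $x=P_0^{-1}(v)+O(|v|^{1+\gamma})$. Expanding $P_0^{-1}$ to degree $\lceil\gamma\rceil$ proves (c). $\square$

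**Lemma 2.** *For all $x>0$, we have $P(\sqrt n|\theta_0-\theta^*|>x)\le Ce^{-cx^2}$. Moreover, $\|H-J_*^{-1}\|_r\le Cm^{-\kappa}$.*

*Proof.* Let $a\le r_0$, and suppose that $|\theta_0-\theta^*|\ge a$. By convexity, some point at distance $a$ from $\theta^*$ has empirical loss no larger than that of $\theta^*$. Its population excess loss is at least $a^2/(2K^2)$.

Consider the supremum over $\mathcal B(\theta^*,a)$ of the absolute centered excess loss. By symmetrization and contraction, its mean is at most $Ca/\sqrt n$. Changing one observation changes it by at most $Ca/n$. The bounded differences inequality gives
$$P(|\theta_0-\theta^*|\ge a)\le Ce^{-cna^2}.$$
Since $|\theta_0-\theta^*|\le2K$, this extends to all $a$ after decreasing $c$.

The vector $W(\theta)-W(\theta')$ is bounded and has second moment at most $C|\theta-\theta'|$. For fixed $\theta,\theta'$ and any fold, Bernstein's inequality gives
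$$\|(\hat S-S)(\theta)-(\hat S-S)(\theta')\|_r\le C\{\sqrt{|\theta-\theta'|/n}+1/n\}. \tag{7}$$
Condition on $\theta_0$ and apply (6), (7) and Lemma 1(a). The tail bound for $\theta_0$ then yields
$$\|\hat J-J_*\|_r\le C(n^{-\kappa}+n^{-1/4}).$$

Finally, $|H-J_*^{-1}|\le C|\hat J-J_*|$. If $H=\hat J^{-1}$, this follows from the resolvent identity. If $H=0$, the smallest singular value of $\hat J$ is below $1/(2K^2)$, so $|\hat J-J_*|\ge1/(2K^2)$. $\square$

**Lemma 3.** *If $c_1$ is small enough and $1\le\ell\le c_1m$, then for every $\theta$ and every $r\ge2$,*
$$|E\hat\Phi(\theta)-\Phi_T(S(\theta))|\le Ce^{-cm},\qquad
\|\hat\Phi(\theta)\|_r\le\frac{C_rT^qe^{C_r\ell}}{(1+T|S(\theta)|)^{2q+2}}.$$

*Proof.* Extend fold $I_4$ to an infinite i.i.d. sequence. Let $\Phi^\circ$ be the integral (2) without the restriction $M\le n$, so that $\hat\Phi(\theta)=\Phi^\circ I(M\le n)$. For bounded i.i.d. complex variables $\xi_i$,
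$$E\prod_{i=1}^M\xi_i=\exp\{\lambda(E\xi_1-1)\}.$$
With $v=S(\theta)$, this gives $E\Phi^\circ=\Phi_T(v)$.

It suffices to treat even $r$. Substitute $t=Ts$ and apply the same formula to the product of $r$ copies of (2). We obtain
$$E(\Phi^\circ)^r=\Big(\frac T{2\pi}\Big)^{qr}\int e^{\mathrm iTv^T(s_1+\dots+s_r)}e^{Q(s)}\prod_{a=1}^r\varphi(s_a)\,ds,$$
where
$$Q(s)=\lambda\sum_{A\subset\{1,\dots,r\},\,|A|\ge2}\Big(\frac{\mathrm iT}\lambda\Big)^{|A|}E\prod_{a\in A}s_a^TW(\theta).$$
Since $T/\lambda\le10$ and $T^2/\lambda=10\ell$, the polynomial $Q$ has coefficients bounded by $C_r\ell$. Hence the compactly supported function $e^Q\prod_a\varphi(s_a)$ has all derivatives up to order $(2q+2)r$ bounded by $C_re^{C_r\ell}$. Integration by parts in $s_1$ gives the stated moment bound for $\Phi^\circ$, and hence for $\hat\Phi(\theta)$.

The Poisson tail satisfies $P(M>n)\le e^{-cm}$. By the Cauchy–Schwarz inequality,
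$$|E\hat\Phi(\theta)-E\Phi^\circ|\le CT^qe^{C\ell-cm/2}.$$
This proves the first bound when $c_1$ is small. $\square$

### 5.2 Proof of Theorem 1

It is enough to treat one ordering of the folds, and then to average over the five shifts.

*Bias.* Condition on $I_1$ and $I_2$, which fixes $\theta_0$ and $H$. Put
$$G(\theta)=\theta-HS(\theta),\qquad\mathcal B_0=\mathcal B(\theta_0,2r_0/3).$$
The other three folds are independent. Integrate first over $I_4$, $M$ and $I_5$, and then apply Proposition 1 to $I_3$. By Lemma 3,
$$E(\hat G(\theta_0)+\Delta\mid I_1,I_2)=G(\theta_0)+\int_{\mathcal B_0}\{G(\theta)-G(\theta_0)\}\Phi_T(S(\theta))\det J(\theta)\,d\theta+O(e^{-cm}). \tag{8}$$

Suppose that $|\theta_0-\theta^*|\le r_0/3$. Then
$$\mathcal B(\theta^*,r_0/3)\subset\mathcal B_0\subset\mathcal B(\theta^*,r_0).$$
By Lemma 1(b) we may substitute $v=S(\theta)$. The integral in (8) becomes $\int_{\mathbb R^q}g(v)\Phi_T(v)\,dv$, where
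$$g(v)=S^{-1}(v)-Hv-G(\theta_0)\quad\text{on }S(\mathcal B_0),$$
and $g=0$ elsewhere.

Let $P_1(v)=P(v)-Hv-G(\theta_0)$, with $P$ from Lemma 1(c). Then
$$|g(v)-P_1(v)|\le C|v|^{1+\gamma}\quad\text{for all }v\in\mathbb R^q.$$
Near zero this is Lemma 1(c). Elsewhere it holds because $g$ is bounded and $P_1$ has degree at most $1+\gamma$. The moments of $\Phi_T$ give
$$\int P_1\Phi_T=P_1(0)=\theta^*-G(\theta_0),$$
while scaling gives $\int|v|^{1+\gamma}|\Phi_T(v)|\,dv=CT^{-1-\gamma}$. Thus (8) equals $\theta^*+O(T^{-1-\gamma})+O(e^{-cm})$.

The event $|\theta_0-\theta^*|>r_0/3$ has probability at most $Ce^{-cm}$, and on this event (8) is $O(T^q)$. Since $T\le m$, all the exponentially small terms are $O(T^{-1-\gamma})$. This proves part (1).

*Remainder.* Put $A(\theta)=\hat G(\theta)-\hat G(\theta^*)$. Then
$$\begin{aligned}A(\theta)={}&(I_q-HJ_*)(\theta-\theta^*)-H\{S(\theta)-J_*(\theta-\theta^*)\}\\&-H\{(\hat S_5-S)(\theta)-(\hat S_5-S)(\theta^*)\}.\end{aligned}$$
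Lemmas 1 and 2, together with (6) and (7), give for each fixed $\theta$
$$\|A(\theta)\|_r\le Cm^{-1/2-\kappa}(1+\sqrt m|\theta-\theta^*|)^2. \tag{9}$$
The same decomposition gives $\|A(\theta_0)\|_r\le Cm^{-1/2-\kappa}$. For this we use Hölder's inequality, the tail bound for $\theta_0$, and the independence of $\theta_0$ and $I_5$. Also,
$$\|(H-J_*^{-1})\hat S_5(\theta^*)\|_r\le Cm^{-1/2-\kappa}.$$
Therefore
$$\|\hat G(\theta_0)-\theta^*+J_*^{-1}\hat S_5(\theta^*)\|_r\le Cm^{-1/2-\kappa}. \tag{10}$$

It remains to bound $\Delta=\sum_hw_h\{A(\theta_h)-A(\theta_0)\}$. A nonzero weight requires $|\theta_h-\theta^*|\le3K$. In that range Lemma 1(a) gives $|S(\theta_h)|\ge c|\theta_h-\theta^*|$.

Condition on $I_3$. Each $\hat\Phi(\theta_h)$ is then independent of $A(\theta_h)-A(\theta_0)$. Apply Minkowski's inequality, Lemma 3 and (9), and use $T\ge\sqrt m$. The conditional $L^r$ norm of $\Delta$ is at most
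$$C_re^{C_r\ell}m^{-1/2-\kappa}\,(T/n)^q\sum_h(1+T|\theta_h-\theta^*|)^{-2q}.$$
For $i\in h$, the residual $\epsilon_i=Y_i-Z_i^T\theta^*$ equals $Z_i^T(\theta_h-\theta^*)$. Hence $|\epsilon_i|\le K|\theta_h-\theta^*|$, and the last display is at most
$$C_re^{C_r\ell}m^{-1/2-\kappa}\,\Xi^q,\qquad\Xi=\frac Tn\sum_{i\in I_3}(1+T|\epsilon_i|)^{-2}.$$
The variable $\Xi$ is a sum of independent terms in $[0,5]$, and $E\Xi\le2K$. Each of its moments is therefore bounded by a constant. Thus
$$\|\Delta\|_r\le C_re^{C_r\ell}m^{-1/2-\kappa}.$$
Averaging $\hat S_5(\theta^*)$ over the five shifts gives the full-sample score. Together with (10), this proves part (2). $\square$

### 5.3 Proofs of the upper bounds in Theorems 2 and 3

Let $\eta=1/\{128(1+\gamma)\}$, and let $B$ be as in (5). We first show that
$$m^{-1/2-\kappa}\le CN^{-2\eta}B. \tag{11}$$
If $N\le m^{16\gamma}$, then $N^{2\eta}\le m^{\gamma/(4+4\gamma)}\le m^\kappa$, and $B\ge m^{-1/2}$. If $N>m^{16\gamma}$, then $m^{-\gamma/2}\ge N^{-1/32}$. Since $\ell_N\le\log eN$, this gives $B\ge cN^{1/16}m^{-1/2}$. In both cases (11) follows.

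Fix an even $r\ge1/\eta$. Choose $c_0\le c_1/2$ so small that $C_rc_0\le\eta$, where $C_r$ is the constant in Theorem 1. Then $e^{C_r\ell}\le CN^\eta$. By Theorem 1 and (11), at every level,
$$|E\tilde\theta-\theta^*|\le Cb_N,\qquad
\|R\|_r+\|\bar\Delta\|_r\le CN^\eta m^{-1/2-\kappa}\le CN^{-\eta}B. \tag{12}$$
The same bounds hold for half samples.

*Proof of Theorem 2(1).* By (12), each $\tilde\theta_k$ has variance at most $CB^2$. The levels are independent, so
$$\|\tilde\theta_{\rm av}-\bar\theta\|_2\le C(b_N+B/\sqrt N)\le C\{b_N+(Nm)^{-1/2}\}.\qquad\square$$

*Proof of Theorem 3(1).* We have
$$\hat G(\theta_0)-\theta^*=\theta_0-\theta^*-HS(\theta_0)-H(\hat S_5-S)(\theta_0).$$
The matrix $H$ is bounded and $S$ is Lipschitz. Lemma 2 and Hoeffding's inequality, applied conditionally on $\theta_0$, show that $\hat\theta-\theta^*$ has sub-Gaussian norm at most $Cm^{-1/2}$.

Fix $j$, and put $\xi'_k=b'_{jk}-b_{jk}$ and $\xi''_k=b''_{jk}-b_{jk}$. These $2N$ variables are independent. Because of the clipping, each has sub-Gaussian norm at most $CB$. By (12), clipping changes the mean by at most
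$$B(\|\bar\Delta\|_r/B)^r\le CB/N\le C\varrho.$$
Hence $|E\xi'_k|+|E\xi''_k|\le C\varrho$. Now
$$\hat D_j-D_j=\frac1N\sum_kb_{jk}(\xi'_k+\xi''_k)+\frac1N\sum_k\xi'_k\xi''_k.$$
The mean of the right side is $O(\varrho\sqrt{D_j}+\varrho^2)$. Apply the sub-Gaussian tail bound to the first sum and Bernstein's inequality to the second. With probability at least $1-p^{-2}$, the deviation from the mean is at most
$$C(B\sqrt{D_j}+B^2)\sqrt{\log p/N}.$$

The assumption $\log p\le\sqrt N$ gives $B(\log p/N)^{1/4}\le\varrho$. Consequently,
$$|\hat D_j-D_j|\le C(\varrho\sqrt{D_j}+\varrho^2)\le D_j/2+C_1\varrho^2.$$
A union bound over $j$ completes the proof. $\square$

### 5.4 Proofs of the lower bounds

Fix a positive density $g$ with bounded derivatives of all orders. Choose it to have $\tau$-quantile zero and to equal a constant $g_0$ on $[-2,2]$. Choose a smooth compactly supported function $u$ that vanishes on $[-2,2]$ and satisfies
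$$\int ug=0,\qquad\int_{-\infty}^0ug=-g_0.$$
Put $\sigma^2=\int u^2g$. Fix $t_0\le1/2$ with $t_0\sup|u|\le1/2$. For $|t|\le t_0$, the function $g_t=(1+tu)g$ is a density. Its distribution function on $[-2,2]$ is $\tau+g_0(y-t)$, so its $\tau$-quantile is $t$.

In the constructions below, all nonconstant regressors are independent uniform signs. Any regressor that is not mentioned is independent of all the other variables.

**The term $b_N$.** Put
$$d=4\lceil\ell_N\rceil,\qquad\omega=A_0\sqrt{md},\qquad\delta=\omega^{-1-\gamma}/4,$$
where $A_0$ is a large constant. Then $\delta\asymp b_N$. Let $V$ have density $g_t$ and be independent of the regressors, and set
$$Y=V+\delta X_1(1+\sin\omega V). \tag{13}$$

For either sign of $X_1$, the map $V\mapsto Y$ has derivative in $[3/4,5/4]$. The Hölder norm of order $\gamma$ of this derivative is bounded, because $\delta\omega^{1+\gamma}=1/4$. The derivative of the inverse map has the same property. Therefore Conditions (i)–(iii) hold for large $K$, uniformly in $t$ and $\omega$. They also hold for the regression of $Y$ on any other covariate, whose slope is zero. By monotonicity,
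$$Q_\tau(Y\mid X)=t+\delta(1+\sin\omega t)X_1.$$

Consider the points
$$x_i=\frac\pi\omega\Big(i-\frac d2+\frac12\Big),\qquad i=0,\dots,d.$$
Since $d/2$ is even, $\sin\omega x_i=(-1)^i$. Also, $|x_i|\le w:=\pi d/\omega$. Since $d\le4m$, we have $w\le2\pi/A_0\le t_0$ for large $A_0$.

Let $\nu_+$ put mass $2^{1-d}\binom di$ on each $x_i$ with even $i$. Let $\nu_-$ do the same for odd $i$. The slope is $2\delta$ on the support of $\nu_+$ and zero on the support of $\nu_-$. The signed measure $\nu_+-\nu_-$ is a multiple of a $d$th finite difference. Hence its moments $\mu_a$ vanish for $a<d$, and $|\mu_a|\le2w^a$ for all $a$.

The bijection in (13) does not depend on $t$. Observing one level is thus equivalent to observing $V_1,\dots,V_m$ together with independent signs. Relative to $g^{\otimes m}$, the two mixtures have densities
$$L_\pm=\int\prod_{i=1}^m\{1+tu(V_i)\}\,d\nu_\pm(t).$$
Under $g^{\otimes m}$, the products $\prod_{i\in A}u(V_i)$ over different subsets $A$ are orthogonal. It follows that
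$$E(L_+-L_-)^2=\sum_{a=d}^m\binom ma\sigma^{2a}\mu_a^2\le4\sum_{a\ge d}\Big(\frac{em\sigma^2w^2}d\Big)^a\le5e^{-2d}. \tag{14}$$
The last inequality holds for large $A_0$, because $em\sigma^2w^2/d=e\pi^2\sigma^2/A_0^2\le e^{-2}$.

Now draw $t$ independently at the $N$ levels, either always from $\nu_+$ or always from $\nu_-$. If $\ell_N=m$, then $d>m$, the first sum in (14) is empty, and the two laws of the data coincide. Otherwise $d\ge4\log eN$, and their total variation distance is at most $2Ne^{-d}\le1/4$.

Every realization satisfies model (1). The common coefficient of $X_1$ is $2\delta$ under $\nu_+$ and zero under $\nu_-$. Every estimator therefore errs by at least $\delta$, with probability at least $3/8$, for some realization. This gives the term $b_N$ in Theorem 2(2).

For selection, the two cases are $\mathcal M_*=\{1\}$ with $D_1=4\delta^2$, and $\mathcal M_*=\varnothing$. This proves Theorem 3(2) whenever $b_N\ge\varrho/2$.

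Taking $d=4m$ also proves the claim in Remark 1. An estimator from one sample then has the same mean under both mixtures. Its worst-case bias is thus at least $\delta\asymp m^{-(1+\gamma)}$.

**The term $(Nm)^{-1/2}$.** At every level, let $Y$ have conditional density $g_{aX_1}$. The common slope is $a$. The chi-squared divergence from the case $a=0$ is
$$(1+a^2\sigma^2)^{Nm}-1.$$
This is at most $1/4$ for $a=c(Nm)^{-1/2}$ with small $c$. The two-point bound completes the proof of Theorem 2(2).

**The first term of $\varrho$.** Under the null, let $Y$ have density $g$ and be independent of the covariates. Under the alternative, draw $j$ uniformly from $\{1,\dots,p\}$, and draw independent uniform signs $s_1,\dots,s_N$. At level $k$, give $Y$ the conditional density $g_{as_kX_j}$. Then $\mathcal M_*=\{j\}$ and $D_j=a^2$.

Likelihood ratios belonging to different values of $j$ have inner product one under the null. The chi-squared divergence of the mixture from the null is therefore at most
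$$\frac{\cosh(ma^2\sigma^2)^N-1}p\le\frac{\exp(Nm^2a^4\sigma^4/2)-1}p.$$
Take $a=cm^{-1/2}(\log p/N)^{1/4}$ with small $c$. Then $a\le t_0$, and the divergence is at most $(\sqrt p-1)/p\le1/4$. The total variation distance is at most $1/4$, so every rule fails with probability at least $3/8$ under one of these laws. This covers the case $b_N<\varrho/2$ and completes the proof of Theorem 3(2). $\square$

### 5.5 Proof of Corollary 1

By Theorem 2, the parametric rate is attainable exactly when
$$Nm\,b_N^2=\frac N{m^\gamma\ell_N^{1+\gamma}}$$
is bounded. This quantity tends to zero when $N\le m^{\gamma/2}$, and to infinity when $N\ge m^{2\gamma}$. Between these ranges, $\ell_N\asymp\log m$. This proves the first assertion.

Suppose now that $N=o(m^\gamma(\log m)^{1+\gamma})$. The same calculation gives $\sqrt{Nm}\,b_N\to0$. Also, $N^\eta\le m^{\kappa/2}$ eventually. The remainders $R_k$ in Theorem 1 are independent, and $ER_k$ is the bias of $\tilde\theta_k$. By (12),
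$$\sqrt{Nm}\,\Big\|N^{-1}\sum_kR_k\Big\|_2\le C(\sqrt{Nm}\,b_N+m^{-\kappa/2})\to0.$$

The linear part is an average of $Nm$ independent, centered and uniformly bounded vectors. Their covariance matrices are uniformly nonsingular, since
$$E\{W(\theta^*)W(\theta^*)^T\}\succeq\min(\tau,1-\tau)^2K^{-1}I_q.$$
The Lindeberg theorem gives the normal limit. $\square$
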